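\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf 1}
\newcommand{\tc}{\mathsf c}
\newcommand{\td}{\mathsf d}
\newcommand{\ta}{\mathsf a}
\newcommand{\tn}{\mathsf n}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Separating Compliers from Defiers\\ with an Instrumental Variable Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether applying an instrument repeatedly can take the place of monotonicity. In the instrumental variable regime model of Pham and Chen (2016), we allow any share of defiers and require only that no user both complies and defies. With one period this is no restriction. With many periods it almost identifies the local average treatment regime effects, and we find the exact order of the remaining error. For a compliance type with $k$ complier periods, the worst-case identified set has width of order $k^{-1/2}(2/\pi)^k$ for its share $p$, and of order $\min\{1,p^{-1}k^{-1/2}(4/(3\sqrt3))^k\}$ for its regime effects. We also treat the ordinary first-period complier effect. If the users who respond in that period respond in at least $k$ of $T$ later periods, the effect is point identified exactly when $k>T/2$, and identified in the limit exactly when $k/\log T\to\infty$. For $\log T\ll k\ll T$ the worst-case width is $\exp\{-(\pi+o(1))k/\log(T/k)\}$. Outcomes are bounded, and their dependence on the compliance type is unrestricted.
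\end{abstract}

\noindent{\it Keywords:} instrumental variable regime, monotonicity, defiers, compliance type, partial identification, logarithmic capacity.

\section{Introduction}

Instrumental variable estimates owe their causal interpretation to monotonicity (Imbens and Angrist, 1994). When the instrument pushes some people into treatment and others out of it, the Wald ratio can be negative although every individual effect is positive (Angrist, Imbens and Rubin, 1996). Pham and Chen (2016) extend the model to an instrumental variable regime (IVR), with one instrument for each treatment in a sequence. They study the local average treatment regime effect (LATRE) of each compliance type, and they impose monotonicity in every period. In this paper we show that the sequence itself can do nearly all of the work of that assumption.

Other work on several instrumented treatments also excludes defiers (Blackwell and Pashley, 2023; Sojitra and Syrgkanis, 2024; Picchetti, 2026). Work that admits defiers typically restricts their outcomes (de Chaisemartin, 2017; Dahl, Huber and Mellace, 2023), or requires observed covariates to determine the direction of response (Koles\'ar, 2013; S\l oczy\'nski, 2020). We do neither.

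Advertising gives a convenient example. Let the instrument be the display of an ad, and let the treatment be a visit to the product's page. Some users are drawn in by ads and others are put off. In any given week a user may also ignore the ad, and visit or stay away regardless. We assume only that the same user is not drawn in during one week and put off during another. Her direction is unobserved, as are the weeks in which she responds, and both may depend on her potential purchases in any way.

Under this assumption the effect on compliers and defiers together is identified when the number of periods is even, because the signs cancel. Our main results concern the harder task of separating the two groups.
\begin{itemize}
\item The share and the regime effects of a type with $k$ complier periods are identified up to errors exponentially small in $k$. We determine both errors up to absolute constants (Theorems \ref{share} and \ref{latre}).
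\item The first-period complier effect is identified in the limit if and only if responsive users are guaranteed to respond in many more than $\log T$ of $T$ later periods. We find the sharp exponent (Theorem \ref{late}).
\end{itemize}
These are statements about worst-case identified sets. We do not study sampling error.

Section 2 sets up the model and Section 3 works through two periods. Section 4 contains the main results, and Section 5 gives numerical illustrations. Section 6 discusses earlier work and concludes. Two analytic lemmas are proved in the appendices.

\section{The Instrumental Variable Regime Model with Defiers}

A user starts with covariates $O_0=X_0$. In period $j=0,\dots,T$ she receives an instrument $Z_j\in\{0,1\}$, takes a treatment $W_j\in\{0,1\}$, and produces $O_{j+1}=(Y_{j+1},X_{j+1})$. Overbars denote histories. The potential path under the regime $w\in\{0,1\}^{T+1}$ is $O(w)$, and $O_j(w)$ depends only on $\overline w_{j-1}$. The outcome of interest $u(w)\in[0,1]$ is a known function of $(w,O(w))$, and $u=u(W)$.

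Write $S_j$ for the function $z\mapsto W_j(z)$. It is one of
\[
\tc(z)=z,\qquad \td(z)=1-z,\qquad \ta(z)=1,\qquad \tn(z)=0.
\]
The word $S=S_0\cdots S_T$ is the user's \emph{compliance type}, and $S(z)=(S_j(z_j))_j$. A word $s$ \emph{can produce} $w$ if $s(z)=w$ for some $z$. Put $\Delta_j=W_j(1)-W_j(0)$. The user \emph{responds} in period $j$ if $\Delta_j\ne0$.

The first two assumptions are taken from Pham and Chen.

\begin{assumption}[Consistency and exclusion]
$W=S(Z)$ and $O=O(W)$.
\end{assumption}

\begin{assumption}[Sequential randomization and positivity]
Given $(\overline O_j,\overline Z_{j-1})$, the instrument $Z_j$ is independent of $(S,O(\cdot))$, and $e_j=P(Z_j=1\mid\overline O_j,\overline Z_{j-1})\in(0,1)$.
\end{assumption}

We drop their assumption that compliance is independent across periods, and we replace monotonicity by the following.

\begin{assumption}[Stable direction]\label{stable}
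Almost surely, $\Delta_j\Delta_l\ge0$ for all $j$ and $l$.
\end{assumption}

Thus $S$ is a \emph{stable} word, one that does not contain both $\tc$ and $\td$. All three assumptions hold throughout.

A \emph{population} is a law of $(S,O(\cdot))$. By successive conditioning, for bounded $g$,
\begin{equation}\label{ipw}
\E\Bigg[g(W,O)\prod_j\frac{\I\{Z_j=z_j\}}{e_j^{z_j}(1-e_j)^{1-z_j}}\Bigg]=\E\big[g\big(S(z),O(S(z))\big)\big].
\end{equation}
So the data determine the law of $(S(z),O(S(z)))$ for each $z$. Conversely, these laws and the propensities determine the law of the data. We call two populations \emph{equivalent} if these laws agree for every $z$. Primes refer to the second population of an equivalent pair. In all constructions $u=Y_{T+1}$, and unspecified outcomes and covariates are zero.

\section{Identification Results for the Two-Period Model}

\subsection{The Pooled Regime Effect}

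Define
\[
V_j=\frac{Z_j}{e_j}-\frac{1-Z_j}{1-e_j},\qquad \kappa_w=\I\{W=w\}\prod_j(2w_j-1)V_j.
\]
This is a product form of the weights of Abadie (2003). For independent instruments with constant propensities it is the two-period regime weight of Pham and Chen. Checking the four letters shows that
\begin{equation}\label{delta}
\Delta_j=\I\{S_j(v)=v\}-\I\{S_j(1-v)=v\},\qquad v=0,1.
\end{equation}
Together with (\ref{ipw}) this gives, for any $T$,
\begin{equation}\label{prod}
\E[\kappa_wu]=\E\Big[u(w)\prod_j\Delta_j\Big],\qquad \E[\kappa_w]=\E\Big[\prod_j\Delta_j\Big].
\end{equation}
Let $R$ be the event that the user responds in every period, and suppose $P(R)>0$. When $T=1$, stability gives $\Delta_0\Delta_1=\I_R$. Hence
\begin{equation}\label{pooled}
\E[u(w)-u(w')\mid R]=\frac{\E[(\kappa_w-\kappa_{w'})u]}{\E[\kappa_w]}.
\end{equation}
In the same way,
\begin{equation}\label{wald2}
\E[Y_1(1)-Y_1(0)\mid R]=\frac{\E[V_0V_1W_1Y_1]}{\E[V_0V_1W_1W_0]}.
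\end{equation}
A second encouragement, given after $Y_1$ has been recorded, therefore removes the negative weights from the Wald ratio.

\subsection{The Remaining Ambiguity}

In one period, an equal mixture of $\tc$ and $\td$ behaves like an equal mixture of $\ta$ and $\tn$. The complier share can thus be $1/2$ or $0$ for the same data. Without Assumption \ref{stable} this persists for every $T$, since we can append $\tc^T$ to all four types.

Under stability more types are needed to conceal the full compliers. With two periods, the uniform mixtures on
\[
\{\tc\tc,\ \td\ta,\ \td\tn\}\qquad\text{and}\qquad\{\td\td,\ \ta\tc,\ \tn\tc\}
\]
behave alike, and their full-complier shares differ by $1/3$. The next section shows how quickly such differences shrink.

\section{Main Identification Results}

\subsection{First Step: Reduction to Polynomials}

Let $\nu$ be a signed measure on the stable words of length $k$, with $\|\nu\|=\sum_t|\nu(t)|$. Call it \emph{$w$-invisible} if
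\[
\sum_t\nu(t)\I\{t(z)=w\}=0\quad\text{for all }z,
\]
and \emph{invisible} if this holds for every $w$. For $i\ge1$ let $\nu_i^+$ and $\nu_i^-$ be its masses on the words with exactly $i$ letters $\tc$ and exactly $i$ letters $\td$, respectively. Let $\nu_0$ be its mass on the other words. Consider the polynomial identity
\begin{equation}\label{identity}
\nu_0+\sum_{i=1}^k\nu_i^+(h+x)^i+\sum_{i=1}^k\nu_i^-(h-x)^i=0.
\end{equation}

\begin{lemma}\label{reduce}
(a) A $w$-invisible measure on the words that can produce $w$ satisfies (\ref{identity}) with $h=1/2$. (b) An invisible measure satisfies (\ref{identity}) with $h=1$. Conversely, in either case, any numbers satisfying (\ref{identity}) arise from such a measure with $\|\nu\|=|\nu_0|+\sum_i(|\nu_i^+|+|\nu_i^-|)$.
\end{lemma}

\begin{proof}
(a) Draw the $z_j$ independently, with $z_j=w_j$ having probability $\frac12+x$. A word that can produce $w$ does so with probability $(\frac12+x)^i$ if it has $i$ letters $\tc$, and $(\frac12-x)^i$ if it has $i$ letters $\td$. This gives (\ref{identity}).

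For the converse, spread each number uniformly over the words of its class that can produce $w$. Then $\sum_t\nu(t)\I\{t(z)=w\}$ depends only on the number of agreements between $z$ and $w$. Its mean is zero under every binomial law with $k$ trials, so it vanishes.

(b) For a word $t$ write $\Delta_j=t_j(1)-t_j(0)$. Then
\[
\prod_j(1+x\Delta_j)=2^{-k}\sum_z\prod_j\big(1+2x(2z_j-1)t_j(z_j)\big).
\]
Each summand depends on $t$ only through $t(z)$, so its $\nu$-integral is zero. This is (\ref{identity}).

For the converse, spread each number uniformly over its whole class. Let $\varepsilon_j=1$ if $z_j=w_j$ and $\varepsilon_j=-1$ otherwise. Averaging each constant letter over $\ta$ and $\tn$ gives
\[
\sum_t\nu(t)\I\{t(z)=w\}=2^{-k}\sum_t\nu(t)\prod_j(1+\varepsilon_j\Delta_j).
\]
This is symmetric in the $\varepsilon_j$, and it has mean zero whenever they are independent with a common mean $x$. As before, it vanishes.
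\end{proof}

Expand a polynomial in two ways, $f=\sum_ia_i(h+x)^i=\sum_ib_i(h-x)^i$, and put $\|f\|_+=\sum|a_i|$ and $\|f\|_-=\sum|b_i|$. Define
\[
\gamma_k(h)=\min\{\|f\|_++\|f\|_-:\ f\text{ real and monic of degree }k\}.
\]
If (\ref{identity}) holds, then $f=\nu_0+\sum\nu_i^+(h+x)^i$ has $\|f\|_++\|f\|_-\le\|\nu\|$, and its coefficient of $x^k$ is $\nu(\tc^k)$. Hence
\begin{equation}\label{key}
\gamma_k(h)\,|\nu(\tc^k)|\le\|\nu\|,
\end{equation}
with $h=1$ for invisible measures and $h=1/2$ for $w$-invisible ones. (In the second case, first discard the words that cannot produce $w$.) Equality is attained with $\nu(\tc^k)=1$: take a minimizing $f$ and set $\nu_i^+=a_i$, $\nu_i^-=-b_i$ and $\nu_0=a_0-b_0$.

\begin{lemma}\label{capacity}
Let $\rho_{1/2}=3\sqrt3/4$ and $\rho_1=\pi/2$. For $h\in\{1/2,1\}$ and $k\ge1$,
\[
\max\Big\{2,\frac{\sqrt{k+1}}{68}\Big\}\rho_h^k\ \le\ \gamma_k(h)\ \le\ 8\sqrt{k+1}\,\rho_h^k.
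\]
\end{lemma}

The number $\rho_h$ is the logarithmic capacity of the union of the unit discs centered at $\pm h$. Appendix A has the proof.

\subsection{Probabilities of Compliance Types}

Fix a stable type $s$ with $k\ge1$ letters $\tc$, and let $A$ be the set of its complier periods. Types containing $\td$ are covered by reversing all instruments. We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{share}
Over all equivalent pairs of populations,
\[
\max|P(S=s)-P'(S=s)|=\frac2{\gamma_k(1)}\asymp\frac1{\sqrt k}\Big(\frac2\pi\Big)^k.
\]
\end{theorem}

\begin{proof}
For $j\notin A$ let $w_j$ be the constant value of $s_j$, and put
\[
G=\{S_j(1-w_j)=w_j\text{ for all }j\notin A\}.
\]
On $G$, each letter outside $A$ is $s_j$ or $\td$. By stability, $G\cap\{S_A=\tc^k\}=\{S=s\}$. Let $\nu(t)=P(G,S_A=t)-P'(G,S_A=t)$. Equivalence at the assignments with $z_j=1-w_j$ outside $A$ shows that $\nu$ is invisible. Since $\|\nu\|\le2$, (\ref{key}) gives the upper bound.

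Now take an invisible $\nu$ with $\nu(\tc^k)=1$ and $\|\nu\|=\gamma_k(1)$. Summing the definition of invisibility over $w$ shows that its total mass is zero. Divide its positive and negative parts by $\gamma_k(1)/2$, and insert the letters of $s$ outside $A$. The resulting populations are equivalent and attain the bound. Lemma \ref{capacity} gives the order.
\end{proof}

\subsection{Local Average Treatment Regime Effects}

Let $w\ne w'$ be regimes that $s$ can produce, and let $\tau_s=\E[u(w)-u(w')\mid S=s]$. Define $D_s(p)$ as the supremum of $|\tau_s-\tau_s'|$ over outcomes in $[0,1]$ and equivalent pairs with $P(S=s)=p$ and $P'(S=s)>0$. Since $|\tau_s|\le1$, the value $D_s(p)=2$ means that the data may give no bound on the effect.

\begin{theorem}\label{latre}
For $0<p\le1/2$,
\[
\min\Big\{2,\frac1{2p\,\gamma_k(1/2)}\Big\}\le D_s(p)\le\min\Big\{2,\frac4{p\,\gamma_k(1/2)}\Big\},
\]
and the upper bound holds for all $p$. In particular, for $p\le1/2$,
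\[
D_s(p)\asymp\min\bigg\{1,\ \frac1{p\sqrt k}\Big(\frac4{3\sqrt3}\Big)^k\bigg\}.
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_k(1/2)$, and keep the event $G$ from the last proof. Let $\mu$ and $\mu'$ be the means of $u(w)$ given $S=s$ in the two populations. Put
\[
\nu(t)=\E[u(w)-\mu';\,G,\,S_A=t]-\E'[u(w)-\mu';\,G,\,S_A=t].
\]
If $z_j=1-w_j$ outside $A$, then $G\cap\{S_A(z_A)=w_A\}=\{S(z)=w\}$, and on this event $u(w)$ is observed. So $\nu$ is $w_A$-invisible. Also $\|\nu\|\le2$ and $\nu(\tc^k)=p(\mu-\mu')$. By (\ref{key}), $|\mu-\mu'|\le2/(p\gamma)$. Adding the same bound for $w'$ gives the upper bound.

For the lower bound, take the extremal measures in (\ref{key}) for $w_A$ and $w'_A$, and insert the letters of $s$ outside $A$. This gives a $w$-invisible $\nu_w$ and a $w'$-invisible $\nu_{w'}$, each with norm $\gamma$ and mass $1$ at $s$. Let $\delta=\min\{p,1/(4\gamma)\}$. Since $2\delta\gamma\le1-p$, there is a law $m$ on stable types with $m(s)=p$ and $m\ge\delta\max\{|\nu_w|,|\nu_{w'}|\}$.

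Define two populations $P^\pm$ with type law $m$. Given $S=t$, let $Y_{T+1}(w)$ and $Y_{T+1}(w')$ be independent Bernoulli variables with means
\begin{equation}\label{perturb}
\frac12\pm\frac{\delta\nu_w(t)}{2m(t)}\qquad\text{and}\qquad\frac12\mp\frac{\delta\nu_{w'}(t)}{2m(t)}.
\end{equation}
The two probabilities of $\{S(z)=w,\,Y_{T+1}(w)=1\}$ differ by $\delta\sum_t\nu_w(t)\I\{t(z)=w\}=0$, and likewise for $w'$. So the populations are equivalent, while $\tau_s^\pm=\pm\delta/p$.
\end{proof}

For full compliers $k=T+1$. Suppose that their share decays geometrically, $p=q^{T+1}$ with $0<q<1$. Theorem \ref{latre} then gives a threshold at
\[
q_*=\frac4{3\sqrt3}=0.7698\ldots
\]
If $q>q_*$, the width tends to zero exponentially. If $q=q_*$, it has order $T^{-1/2}$. If $q<q_*$, it equals $2$ for all large $T$.

The same construction shows that (\ref{pooled}) is the only exact result of its kind.

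\begin{proposition}
Let $\omega\ge0$ be a nonzero function on stable types, and let $w=(1,\dots,1)$ and $w'=(0,\dots,0)$. The weighted effect $\E[\omega(S)(u(w)-u(w'))]/\E[\omega(S)]$ is point identified for every outcome, wherever it is defined, if and only if $T+1$ is even and $\omega(S)$ is proportional to $\I_R$.
\end{proposition}

\begin{proof}
Sufficiency follows from (\ref{prod}). For necessity, a type with a constant letter cannot produce both $w$ and $w'$. A population consisting of that type alone shows that $\omega$ must vanish on it. So $\omega$ is supported on $\tc^{T+1}$ and $\td^{T+1}$. Use the construction (\ref{perturb}) with $s=\tc^{T+1}$, perturbing $Y_{T+1}(w)$ only. The leading coefficient in (\ref{identity}) gives $\nu_w(\td^{T+1})=-(-1)^{T+1}$. Identification therefore requires $\omega(\tc^{T+1})=(-1)^{T+1}\omega(\td^{T+1})$.
\end{proof}

\subsection{The First-Period Complier Effect}

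We now turn to the parameter of Imbens and Angrist,
\[
\tau_0=\E[Y_1(1)-Y_1(0)\mid S_0=\tc],\qquad Y_1(0),Y_1(1)\in[0,1].
\]
Later periods need not help if users respond in period $0$ only. For $1\le k\le T$, let $\mathcal M(k,T)$ be the class of populations in which everyone who responds in period $0$ also responds in at least $k$ of the periods $1,\dots,T$. These periods are unknown and may differ between users. Let $D(k,T)$ be the supremum of $|\tau_0-\tau_0'|$ over equivalent pairs in $\mathcal M(k,T)$ with $P(S_0=\tc)=p$ and $P'(S_0=\tc)>0$.

\begin{theorem}\label{late}
Fix $0<p\le1/4$.
\begin{itemize}
\item[(i)] $D(k,T)=0$ if and only if $k>T/2$.
\item[(ii)] Let $k\le T/2$ and $L=k/\log(T/k)$. There are absolute constants $c,C>0$ with
\[
2e^{-CL}\le D(k,T)\le(2/p)e^{-cL}.
\]
\item[(iii)] If $k/\log T\to\infty$ and $k/T\to0$, then $D(k,T)=\exp\{-(\pi+o(1))L\}$.
\end{itemize}
In particular, as $T\to\infty$, $D(k,T)\to0$ if and only if $k/\log T\to\infty$, and $D(k,T)\to2$ if $k/\log T\to0$. The upper bounds hold for every $p>0$.
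\end{theorem}

For comparison, suppose that the instruments are fair coins and a user responds in $k$ of $T$ periods. Her number of periods with $W_j=Z_j$ has mean $(T\pm k)/2$ and variance $(T-k)/4$. Sorting users by that count requires $k\gg\sqrt T$, whereas identification requires only $k\gg\log T$.

For the proof take $h=1$. Call a real polynomial \emph{admissible} if it is even, has degree at most $T$, and is divisible by $(1-x^2)^k$. Even polynomials satisfy $\|f\|_+=\|f\|_-$. Put
\[
\eta=\max\{f(0):\ f\text{ admissible},\ \|f\|_-\le1\}.
\]
Clearly $\eta=0$ if and only if $k>T/2$. Appendix B proves the following.

\begin{lemma}\label{cusp}
For $k\le T/2$ we have $e^{-CL}\le\eta\le e^{-cL}$. If $L\to\infty$ and $T/k\to\infty$, then $\log\eta=-(\pi+o(1))L$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{late}]
We show that $2\eta\le D(k,T)\le2\eta/p$. Parts (i)--(iii) then follow from Lemma \ref{cusp}. The limits follow because $L\asymp k/\log T$ when $k\le\sqrt T$, while both quantities diverge when $\sqrt T<k\le T/2$.

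Fix $v\in\{0,1\}$, and let $\mu$ and $\mu'$ be the means of $Y_1(v)$ given $S_0=\tc$ in an equivalent pair. On words of length $T$ define
\[
\nu(t)=\E[(Y_1(v)-\mu')\Delta_0;\,S_1\cdots S_T=t]-\E'[(Y_1(v)-\mu')\Delta_0;\,S_1\cdots S_T=t].
\]
By (\ref{delta}) and equivalence, $\nu$ is invisible. Also $\|\nu\|\le2$, $\nu_0=0$, and $\nu_i^\pm=0$ for $i<k$. By Lemma \ref{reduce},
\[
f=\sum_{i\ge k}\nu_i^+(1+x)^i=-\sum_{i\ge k}\nu_i^-(1-x)^i,
\]
so $(1-x^2)^k$ divides $f$. A user with $\Delta_0\ne0$ has a later letter $\tc$ exactly when $S_0=\tc$. Thus $f(0)=\sum\nu_i^+=p(\mu-\mu')$. The even part of $f$ is admissible and has norm at most $\|\nu\|/2\le1$. Hence $p|\mu-\mu'|\le\eta$. Adding over $v$ gives the upper bound.

For the lower bound suppose $\eta>0$. Take a maximizing $f$, which has norm $1$, and apply the converse part of Lemma \ref{reduce} to its two expansions. We get an invisible measure $\alpha-\beta$, where $\alpha$ lives on words with at least $k$ letters $\tc$, and $\beta$ on words with at least $k$ letters $\td$. Moreover $\|\alpha\|=\|\beta\|=1$ and $\sum_t\alpha(t)=\eta$. On words of length $T+1$ put
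\[
\xi=(\tc-\ta-\tn)\otimes\alpha+\td\otimes\beta=(\tc+\td-\ta-\tn)\otimes\alpha-\td\otimes(\alpha-\beta),
\]
where a letter stands for its point mass. The first form shows that $\xi$ lives on types allowed in $\mathcal M(k,T)$ and has norm $4$. The second shows that it is invisible.

Give the types probabilities $p|\xi|$, and put the remaining mass on $\tn^{T+1}$. Define two populations by
\[
Y_1(1)=1-Y_1(0)=\tfrac12\big(1\pm\operatorname{sign}\xi(S)\big).
\]
Within each event $\{S(z)=w\}$, the events $\xi(S)>0$ and $\xi(S)<0$ are equally likely. The populations are therefore equivalent. They have $P(S_0=\tc)=p$ and $\tau_0=\pm\sum_t\alpha(t)=\pm\eta$.
\end{proof}

\section{Application}

\subsection{A Two-Period Example}

Let the types $\tc\tc,\td\td,\tc\tn,\td\tn,\tn\tn$ have shares $0.3,0.2,0.1,0.1,0.3$. Suppose that a visit in period $0$ raises the purchase probability by $0.1$ for compliers and by $0.4$ for defiers. The ordinary Wald ratio is
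\[
\frac{0.4\times0.1-0.3\times0.4}{0.4-0.3}=-0.8.
\]
Formula (\ref{wald2}) gives $(0.3\times0.1+0.2\times0.4)/0.5=0.22$, the true average effect among users who respond twice.

\subsection{Longer Campaigns}

Table \ref{tab} evaluates Theorems \ref{share} and \ref{latre} for full compliers, using only $\gamma_k(h)\ge2\rho_h^k$. The bounds hold whatever the share of defiers.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline
Number of periods & 10 & 20 & 30\\
\hline
Share of full compliers & 0.011 & 0.00012 & 0.0000014\\
Their LATRE, when the share is $0.2$ & 0.74 & 0.054 & 0.0040\\
\hline
\end{tabular}
\caption{\label{tab}Upper bounds on the distance from the true value to any value consistent with the law of the data.}
\end{table}

\section{Conclusions}

Identification with sequential instruments goes back at least to Miquel (2002). Under monotonicity, the multiple difference (\ref{prod}) appears in various forms in Pham and Chen (2016), Blackwell (2017), Blackwell and Pashley (2023) and Picchetti (2026). Treating identification as a linear problem over response types follows Balke and Pearl (1997). Goff (2024) characterizes point identification when outcomes are unrestricted.

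The cancellation of signs in Section 3 is close to an existing idea. Koles\'ar (2013) and S\l oczy\'nski (2020) obtain nonnegative weights from squared first stages when observed covariates fix the direction. In our setting the user takes the place of the covariate cell. Caro-Burnett (2026) identifies a mixture of complier and defier effects from two instruments of opposite orientation. Ota, Hoshino and Otsu (2025) dispense with monotonicity by using observations made before assignment. Identified sets that shrink with the length of a panel are known in other models (Chernozhukov et al., 2013). The passage from an $\ell_1$ problem to complex analysis is borrowed from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). To our knowledge, the separation of compliers from defiers under a stable unobserved direction is new, as are its rates and thresholds.

Two limitations remain. We keep the requirement that $W_j$ responds to $Z_j$ alone, and our results depend on it. We also do not claim that the small widths above can be reached with small samples. The cost of estimation as $T$ grows is a separate question.

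\appendix

\section{Proof of Lemma \ref{capacity}}

\subsection{The Conformal Map}

Let $K$ be the union of the closed unit discs centered at $\pm h$, and write $\rho=\rho_h$. Put
\[
\Lambda(x)=\frac\pi{2x}\quad(h=1),\qquad \Lambda(x)=\frac3{4i}\log\frac{x+i\sqrt3/2}{x-i\sqrt3/2}\quad(h=\tfrac12).
\]
For $h=1$ the exterior of $K$ is $\{|\re(1/x)|<1/2\}$. For $h=1/2$ it is the set from which the common chord of the discs is seen under an angle less than $\pi/3$. In both cases $\Lambda$ maps the exterior, including $\infty$, conformally onto the strip $|\re\Lambda|<\pi/4$. Hence $\Phi=\cot\Lambda$ maps it onto the exterior of the unit disc. The map $\Phi$ is odd and real on the real axis, $\Phi(x)\sim x/\rho$ at infinity, and $\Phi^{-1}$ extends continuously to the unit circle.

The right half of $\partial K$ is $x=h+e^{i\theta}$ with $|\theta|<\theta_*=\arccos(-h)$. We have $\Lambda(h+1)=\pi/4$ and $\Lambda'(x)=-\rho/(x^2+1-h^2)$. On this arc it follows that $\Lambda=\pi/4-iy/2$, where $y(0)=0$ and $y'(\theta)=\rho/(h+\cos\theta)$. So $\Phi=e^{i\phi}$ there, with $|\phi|<\pi/2$ and
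\begin{equation}\label{phase}
\sin\phi=\tanh y,\qquad \phi'=\frac{\rho\cos\phi}{h+\cos\theta},\qquad -\phi''=\phi'\,\frac{\rho\sin\phi-\sin\theta}{h+\cos\theta}.
\end{equation}

\subsection{The Upper Bound}

Let $F_k$ be the Faber polynomial of $K$, the polynomial part of $\Phi^k$ at infinity. It is real and has leading coefficient $\rho^{-k}$. For $x$ in the interior of $K$ and $k\ge1$,
\begin{equation}\label{cauchy}
\frac1{2\pi i}\oint_{\partial K}\frac{\Phi(t)^k}{t-x}\,dt=F_k(x),\qquad\frac1{2\pi i}\oint_{\partial K}\frac{\Phi(t)^{-k}}{t-x}\,dt=0.
\end{equation}
Since $|\Phi|=1$ on $\partial K$, the first identity and the conjugate of the second give the formula of Pommerenke (1965),
\[
F_k(x)=\frac1\pi\oint_{\partial K}\Phi(t)^k\,d\arg(t-x).
\]
Along an arc of a circle, $\arg(t-x)$ has total variation at most $2\pi$. Thus $|F_k|\le4$ on $K$. Parseval's identity on each circle and the Cauchy--Schwarz inequality yield
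\begin{equation}\label{faber}
\|F_k\|_\pm\le4\sqrt{k+1}.
\end{equation}
The monic polynomial $\rho^kF_k$ gives the upper bound.

\subsection{The Lower Bound}

Let $f$ be monic of degree $k$. The function $f\Phi^{-k}$ is analytic outside $K$ and equals $\rho^k$ at infinity. The same is true of $f\Phi^{-k}(1-\Phi^{-2})$. By the mean value property,
\begin{equation}\label{mean}
\rho^k=\frac1{2\pi}\int_{-\pi}^{\pi}f\big(\Phi^{-1}(e^{i\phi})\big)e^{-ik\phi}g(\phi)\,d\phi
\end{equation}
both for $g=1$ and for $g=1-e^{-2i\phi}=2ie^{-i\phi}\sin\phi$. Each arc of $\partial K$ accounts for half of the range of integration. Taking $g=1$ gives $2\rho^k\le\|f\|_++\|f\|_-$.

For the other choice of $g$ we need a bound on $\phi''$. Let $\lambda=(1+h)/\rho$. For both values of $h$,
\[
\lambda^2\ge\frac43,\qquad\frac{\rho-\lambda}{1+h}\ge\frac1{11}.
\]
Take $0<\theta<\theta_*$ and put $t=\tan(\theta/2)$. From $h+\cos\theta\le(1+h)\cos^2(\theta/2)$ we get $y\ge2t/\lambda$. The inequality $\tanh a\ge a/(1+a^2/3)$ for $a\ge0$ then gives
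\[
\sin\phi\ge\frac{2t/\lambda}{1+4t^2/(3\lambda^2)}\ge\frac{\sin\theta}\lambda.
\]
By (\ref{phase}), $-\phi''\ge\phi'\sin\phi/11$. In particular $\phi'$ decreases from $1/\lambda<1$, while $\sin\phi$ increases.

For $a,b\in(0,1)$, the set $J_{ab}=\{\theta\in(0,\theta_*):\sin\phi>a,\ \phi'>b\}$ is thus an interval on which $|\phi''|\ge ab/11$. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int e^{iH}|\le8m^{-1/2}$ over any interval on which the smooth real function $H$ has $|H''|\ge m$. So for every integer $l$,
\[
\bigg|\int_0^{\theta_*}e^{i(l\theta-(k+1)\phi)}\sin\phi\;\phi'\,d\theta\bigg|
\le\int_0^1\!\!\int_0^1\bigg|\int_{J_{ab}}e^{i(l\theta-(k+1)\phi)}d\theta\bigg|\,da\,db\le\frac{32\sqrt{11}}{\sqrt{k+1}}.
\]
The same bound holds on $(-\theta_*,0)$. On the right arc $f=\sum_lb_l(-1)^le^{il\theta}$, so that arc contributes at most $64\sqrt{11}\,\|f\|_-/(\pi\sqrt{k+1})$ to (\ref{mean}). The left arc is symmetric, with $\|f\|_+$ in place of $\|f\|_-$. Since $64\sqrt{11}/\pi<68$, the lemma follows. \qed

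\section{Proof of Lemma \ref{cusp}}

Here $h=1$, the two discs touch at the origin, and $\Phi(x)=\cot(\pi/(2x))$. Put $\zeta=1-x$. Let $\|\cdot\|$ be the sum of the absolute coefficients of a Laurent series in $\zeta$ on the circle $|\zeta|=1$. This norm is submultiplicative and extends $\|\cdot\|_-$. Throughout, $0<r\le1/2$.

\subsection{A Uniform Upper Bound}

Let $f$ be admissible with $\|f\|\le1$. Then $|f(x)|\le|1\mp x|^k$ on the disc centered at $\pm1$. The maximum principle for $f\Phi^{-T}$ gives $|f|\le|\Phi|^T$ outside $K$.

If $x\notin K$ and $|x|\le r$, then $|\im(1/x)|\ge(r^{-2}-1/4)^{1/2}\ge1/r-1/8$. We also have $|\cot(a+ib)|\le\coth|b|$ and $\log\coth|b|\le2/(e^{2|b|}-1)$. Hence
\begin{equation}\label{BW}
\log|f|\le3Te^{-\pi/r}\quad\text{on }U=K\cup\{|x|\le r\}.
\end{equation}
Two thirds of the circle $|x|=r$ lie within angle $\pi/3$ of the real axis. There $|1\mp x|^2\le1-r/2$ for the appropriate sign, so $\log|f|\le-kr/4$. By subharmonicity,
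\[
\log|f(0)|\le-kr/6+Te^{-\pi/r}.
\]
Take $1/r=\log(12T/k)$. Then $Te^{-\pi/r}\le Tre^{-1/r}=kr/12$, so $\log\eta\le-kr/12\le-L/60$.

\subsection{A Comparison Function}

With the principal square root, define
\[
B(x)=\sqrt{1+r^2}-\sqrt{x^2+r^2}.
\]
This function is even and analytic off the rays $\{iy:|y|\ge r\}$. Its only zeros are simple zeros at $\pm1$, and $B(0)=1-r+O(r^2)$.

Let $\psi(x)=\sqrt{x^2+r^2}-x$ for $\re x>0$, extended continuously to $\re x=0$. We use two standard Laplace transforms involving the Bessel function $J_1$ (Abramowitz and Stegun, 1964, Section 29.3):
\[
\psi(x)=r\int_0^\infty e^{-tx}\frac{J_1(rt)}t\,dt,\qquad
e^{-k\psi(x)}=1-kr\int_0^\infty e^{-tx}\frac{J_1(r\sqrt{t^2+2kt})}{\sqrt{t^2+2kt}}\,dt.
\]
The constant $M=\int_0^\infty|J_1(t)|\,dt/t$ is finite, and $\|e^{-tx}\|=\|e^{-t}e^{t\zeta}\|=1$. In the second integral substitute $v=\sqrt{t^2+2kt}$, for which $dt\le dv$. We obtain
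\begin{equation}\label{norms}
|\psi|\le Mr,\qquad\|\psi\|\le Mr,\qquad\|e^{-k\psi}\|\le1+Mkr.
\end{equation}
Now $B=\zeta-\psi+O(r^2)$, and $\psi-\zeta\psi=x\psi=(r^2-\psi^2)/2$. Therefore
\begin{equation}\label{approx}
B=\zeta e^{-\psi}+O(r^2),
\end{equation}
both in norm and uniformly on $U\cap\{\re x\ge0\}$.

\subsection{The Sharp Upper Bound}

We claim that $|B|\ge1-o(r)$ on $\partial U$ as $r\to0$. By evenness it suffices to consider $\re x\ge0$. A boundary point has $|x|\ge r$ and $|\zeta|\ge1$. So $v=x/r$ satisfies $|v|\ge1$ and $0\le\re v\le r|v|^2/2$. As $r\to0$, every limit of such points $v$ is either $\infty$ or a point $iy$ with $|y|\ge1$. The function $\psi(x)/r=\sqrt{v^2+1}-v$ is continuous on the closed half-plane including $\infty$, and its real part vanishes at all these limits. Hence $\re\psi=o(r)$ uniformly, and (\ref{approx}) proves the claim.

Fix $\epsilon\in(0,1)$ and take $r=(1-\epsilon)\pi/\log(T/k)$. As $T/k\to\infty$, the right side of (\ref{BW}) is $o(kr)$. The function $f/B^k$ is analytic in the interior of $U$ and continuous on $U$. The maximum principle gives
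\[
|f(0)|\le B(0)^ke^{o(kr)}=e^{-(1+o(1))kr}.
\]
As $\epsilon$ is arbitrary, $\log\eta\le-(\pi-o(1))L$.

\subsection{The Lower Bounds}

Fix $\epsilon\in(0,1]$. Let $d=\lfloor T/k\rfloor$ and $r=(1+\epsilon)\pi/\log d$, and suppose that $d$ exceeds a large constant $d_0(\epsilon)$. On the two rays,
\[
|\Phi|\ge\varrho:=\coth\frac\pi{2r}\ge1+2d^{-1/(1+\epsilon)}.
\]
So $B$ is analytic on $K\cup\{1<|\Phi|<\varrho\}$, and it is bounded there by an absolute constant. On the annular part it has a Laurent expansion $\sum_{l\in\mathbb Z}c_l\Phi^l$, with $|c_l|=O(\varrho^{-l})$ for $l\ge0$. Apply Cauchy's formula on a level curve of $|\Phi|$, where (\ref{cauchy}) also holds. This gives $B=\sum_{l\ge0}c_lF_l$ on $K$.

The partial sum $B_d=\sum_{l\le d}c_lF_l$ is real and even, by the symmetries of $B$ and $\Phi$. By (\ref{faber}),
\[
\|B-B_d\|=O\Big(\sum_{l>d}(l+1)\varrho^{-l}\Big)=O\bigg(\frac{\varrho^{-d/2}}{(1-\varrho^{-1/2})^2}\bigg).
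\]
This decays faster than any power of $d$, so it is $O(r^2)$.

Put $g=B_d-B_d(1)$. Then $g^k$ is admissible. Since $B(1)=0$, we have $\|g-B\|=O(r^2)$ and $g(0)=1-r+O(r^2)$. Because $\|\zeta^{-1}e^{\psi}\|\le e^{Mr}$, (\ref{approx}) shows that $g=\zeta e^{-\psi}(1+O(r^2))$ in norm. By (\ref{norms}),
\[
\eta\ge\frac{g(0)^k}{\|g^k\|}\ge\frac{\exp\{-kr-O(kr^2)\}}{1+Mkr}.
\]
If $L\to\infty$ and $T/k\to\infty$, then $kr\to\infty$ and $r\to0$. As $\epsilon$ is arbitrary, $\log\eta\ge-(\pi+o(1))L$.

Taking $\epsilon=1$ and using $1+Mkr\le e^{Mkr}$ gives $\eta\ge e^{-CL}$ whenever $d>d_0(1)$. For $2\le d\le d_0(1)$, use the polynomial $(1-x^2)^k$. Since $\|1-x^2\|=3$, we get $\eta\ge3^{-k}\ge e^{-CL}$. \qed

\end{document}
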